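# A short consistency proof for segmented block subsampling

Claude

*Autonomous unpublished manuscript*

**Abstract.** Segmented block subsampling estimates the variability of a genomic statistic by drawing one block from each estimated homogeneous region. Its main justification is Theorem 4.5 of Bickel, Boley, Brown, Huang and Zhang (2010), by which estimated and true changepoints give the same subsampling distribution in the limit. We show that this statement is false as printed. It becomes true if the mixing coefficients are summable and the number of segments is small compared with the subsample size, and we prove it in this form by a short elementary argument. The segmentation may depend on the data in any way, and its accuracy requirement is weakened. Three examples show that none of the strengthened assumptions can be returned to its printed form.

## 1. Introduction

### 1.1. Background

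Bickel et al. (2010) model a genomic sequence of length $n$ as a concatenation of stationary stretches. They adapt the block methods of Künsch (1989) and Politis and Romano (1994) to this model by segmenting the sequence and drawing from each segment a block of proportional length, about $L$ observations in all. Their main result, Theorem 4.5, states that under assumptions A1–A11, recalled below,

$$
\rho_M^2\bigl[F^*_{n,\hat\tau},F^*_{n,\tau}\bigr]\to_p0. \tag{1.1}
$$

Here $\rho_M$ is the Mallows metric, and the two laws are the subsampling distributions based on the estimated segmentation $\hat\tau$ and the true segmentation $\tau$.

We cannot prove the printed statement, because A1–A11 do not imply (1.1). We prove (1.1) when the mixing exponent exceeds $1$, rather than $0$, and the numbers of true and estimated segments are $o(L)$, rather than $o(n)$. The algorithm, the metric and the range $L\to\infty$, $L^2/n\to0$ are unchanged. For unrestricted numbers of segments, the same argument gives a necessary and sufficient condition for (1.1).

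The proof trims each estimated segment so that what remains is stationary. It then uses two estimates, both obtained by adding observations to a block one at a time:

- a bound on the distance between the characteristic function of a block sum and that of a Gaussian law;
- a law of large numbers for block averages that holds for all segmentations at once, with error $O(L/\sqrt n)$.

The second estimate disposes of the dependence of $\hat\tau$ on the data. We do not need to match estimated segments with true ones, separate blocks by gaps, or verify uniform integrability. No limit theorem for dependent variables or for subsampling is quoted. The only property of mixing that we use is the covariance inequality for bounded variables.

The original argument is in the supplement to Bickel et al. (2010). We have not been able to consult it and make no line-by-line comparison. We know of no later proof or correction. The closest other work we know is that of Tewes, Politis and Nordman (2019), who study self-convolutions of a single subsampling distribution and show that convergence of the variance is the decisive condition. Politis, Romano and Wolf (2001) treat a single data-dependent block size. Borrowed techniques are credited where they appear.

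After an example, Section 2 recalls the model. Sections 3 and 4 state the two estimates and the theorem, and Section 5 gives the counterexamples. The results of Sections 3 and 4 are proved in the Appendix.

### 1.2. A motivating example

Suppose that the sequence is stationary, but that a segmentation procedure cuts it into $L$ equal pieces. The pieces are long and no changepoint has been missed, so the printed conditions on $\hat\tau$ hold. Yet each piece contributes a block of length one. The subsample therefore loses all serial dependence, and for a clustered feature it understates the variance. To preserve dependence, the sampled blocks themselves must be long. Section 5.1 makes this precise.

## 2. The piecewise stationary model

For each $n$ we observe $X_1,\dots,X_n$, whose joint law may depend on $n$. A *segmentation* is a sequence of integers $t=(0=t_0<\dots<t_p=n)$. All intervals are intervals of integers. The true segmentation $\tau=\tau^{(n)}$ has $U$ segments, of lengths $n_i=\tau_i-\tau_{i-1}$. Put $\mathcal F_a^b=\sigma(X_a,\dots,X_b)$ and

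$$
m(k)=\sup\bigl\{|P(A\cap B)-P(A)P(B)|:\ A\in\mathcal F_1^l,\ B\in\mathcal F_{l+k}^n,\ 1\le l\le n-k\bigr\}.
$$

We keep the numbering of assumptions in Bickel et al. (2010) and mark our replacements with primes. Constants do not depend on $n$.

- **A1.** Each sequence $(X_k:\tau_{i-1}<k\le\tau_i)$ is stationary.
- **A2.** $m(k)\le ck^{-\beta}$ for some $c$ and some $\beta>0$.
- **A3.** $U/n\to0$.
- **A4.** $n^{-1}\sum_{i:n_i\le l}n_i\to0$ for every fixed $l$.

In place of A2 we use the following condition, which holds whenever A2 holds with $\beta>1$.

- **A2′.** $m(k)\le\alpha(k)$ for a fixed sequence with $\sum_k\alpha(k)<\infty$.

## 3. Linear statistics and Gaussian approximation

Let $g$ take values in $\mathbb R^d$, and set

$$
T_n=\frac1n\sum_{k=1}^ng(X_k),\qquad \mu=ET_n,\qquad \Sigma_n=\operatorname{Var}(\sqrt n\,T_n).
$$

- **A5.** $|g|\le C<\infty$.
- **A6.** $0<\varepsilon_0\le\|\Sigma_n\|\le\varepsilon_0^{-1}$.

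Write $Y_k=g(X_k)-Eg(X_k)$. For a nonrandom interval $B$, let

$$
S_B=\sum_{k\in B}Y_k,\qquad V_B=\operatorname{Var}S_B,\qquad \varphi_B(\theta)=Ee^{\mathrm i\theta\cdot S_B}.
$$

The letter $K$ denotes constants depending only on $C$, $d$ and $\sum\alpha(k)$. Define

$$
\omega(x)=\sum_{r\ge1}\min(1,rx)\,\alpha(r).
$$

Under A2′, dominated convergence gives $\omega(x)\downarrow0$ as $x\downarrow0$.

**Lemma 3.1.** *Assume* A2′ *and* A5. *If $p$ cuts divide an interval $B$ into pieces $P$, then*

$$
\Bigl\|V_B-\sum_PV_P\Bigr\|\le K|B|\,\omega(p/|B|). \tag{3.1}
$$

*There is also a function $\epsilon$, independent of $n$ and $B$, with $\epsilon(x)\to0$ as $x\to0$, such that*

$$
\bigl|\varphi_B(\theta)-e^{-\theta^TV_B\theta/2}\bigr|\le|B|\,|\theta|^2\epsilon(|\theta|),\qquad|\theta|\le1. \tag{3.2}
$$

For stationary sequences, (3.2) gives the central limit theorem of Ibragimov (1962) for bounded variables. Its proof follows the route of Newman (1980) for associated variables; see Arab and Oliveira (2017) for another adaptation to weak dependence. Telescoping of the kind used here also appears in Rio (1995b).

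## 4. Segmented block subsampling

### 4.1. Description of the algorithm

Fix an integer $L=L_n\le n$ and a segmentation $t$ with $p$ segments.

**Algorithm 4.1** [Bickel et al. (2010)]. Put $\lambda_i=\lceil(t_i-t_{i-1})L/n\rceil$ and $\Lambda=\sum_i\lambda_i$. Independently for each $i$, draw a start $N_i$ uniformly from $\{t_{i-1},\dots,t_i-\lambda_i\}$. Return the subsample mean

$$
T^*(t)=\frac1\Lambda\sum_{i=1}^p\ \sum_{N_i<k\le N_i+\lambda_i}g(X_k).
$$

Note that $\max(L,p)\le\Lambda\le L+p$. Let $E^*$ denote expectation given the data and the segmentation. Let $F^*_{n,t}$ be the conditional law of $\sqrt L\,\{T^*(t)-E^*T^*(t)\}$, and let $\Sigma^*(t)$ be its covariance matrix. The subsample size satisfies:

- **A7.** $L\to\infty$.
- **A8.** $L^2/n\to0$.

### 4.2. Block averages over all segmentations

Write $S(s,j)=Y_{s+1}+\dots+Y_{s+j}$. Call a family of pairs $(I_i,\lambda_i)$ *admissible* if the $I_i$ are disjoint intervals and

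$$
1\le\lambda_i\le L,\qquad I_i\subset\{0,\dots,n-\lambda_i\},\qquad |I_i|\ge\frac{\lambda_in}{4L}.
$$

**Lemma 4.2.** *Assume* A2′ *and* A5. *Let $f:\mathbb R^d\to\mathbb R$ have a Lipschitz gradient, and put*

$$
\tilde f(s,j)=f\bigl(S(s,j)/\sqrt L\bigr)-Ef\bigl(S(s,j)/\sqrt L\bigr).
$$

*Then*

$$
E\max\ \sum_i\Bigl|\frac1{|I_i|}\sum_{s\in I_i}\tilde f(s,\lambda_i)\Bigr|\le K_f\frac L{\sqrt n},
$$

*where the maximum is over all admissible families and $K_f$ may also depend on $f$.*

The bound tends to zero exactly when A8 holds.

### 4.3. Consistency with estimated segmentation

Let $\hat\tau$ be any data-dependent segmentation, with $\hat U$ segments of lengths $\hat n_i$. The printed conditions are:

- **A9.** $\hat U/n\to0$.
- **A10.** $n^{-1}\sum_{i:\hat n_i\le l}\hat n_i\to0$ for every fixed $l$.
- **A11.** $Ln^{-1}\sum_{i=1}^U\min_{1\le j\le\hat U}|\tau_i-\hat\tau_j|\to_p0$.

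We strengthen the two counts, and we weaken A11 by replacing its sum with a maximum.

- **A3′.** $U/L\to0$.
- **A9′.** $\hat U/L\to_p0$.
- **A11′.** $L\Delta/n\to_p0$, where $\Delta=\max_i\min_{0\le j\le\hat U}|\tau_i-\hat\tau_j|$.

Recall that $\rho_M^2(F,G)$ is the minimum of $E|\xi-\eta|^2$ over couplings of $\xi\sim F$ and $\eta\sim G$. Write $\Phi(V)$ for the centered Gaussian law with covariance $V$, which may be singular.

**Theorem 4.3.** *Assume* A1, A2′, A5, A7, A8 *and* A11′.

(i) *If* A9′ *holds, then $\rho_M[F^*_{n,\hat\tau},\Phi(\Sigma_n)]\to_p0$.*

(ii) *If* A3′ *and* A9′ *hold, then* (1.1) *holds.*

(iii) *With no condition on $U$ or $\hat U$,* (1.1) *holds if and only if $\Sigma^*(\hat\tau)-\Sigma^*(\tau)\to_p0$.*

Part (ii) is the corrected form of Theorem 4.5 of Bickel et al. (2010). Part (i) is what inference requires, and it places no restriction on the number of true segments. Part (iii) covers every instance of A1–A11 with $\beta>1$, and shows that a mismatch of variances is then the only way in which the printed theorem can fail.

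**Corollary 4.4.** *Let $d=1$, and add* A6 *to the assumptions of Theorem* 4.3(i). *For $0<\gamma<1$, with $z_{1-\gamma/2}$ the standard Gaussian quantile,*

$$
P\Bigl(|T_n-\mu|\le z_{1-\gamma/2}\sqrt{\Sigma^*(\hat\tau)/n}\Bigr)\to1-\gamma .
$$

## 5. Counterexamples

Each example below satisfies A1–A11 and two of A2′, A3′ and A9′, but violates (1.1). Throughout, $d=1$, $g$ is the identity, and A7 and A8 hold. We use the fact that the Mallows distance between two laws is at least the difference of their standard deviations.

### 5.1. Example I: too many estimated segments

Let $X_k=e_k+e_{k+1}$, where the $e_k$ are independent symmetric signs, and let $U=1$. Then $m(k)=0$ for $k\ge2$, $V_B=4|B|-2$ and $\Sigma_n\to4$. Theorem 4.3(i) gives $\Sigma^*(\tau)\to_p4$.

Let $\hat\tau$ be any nonrandom segmentation. Bounding each conditional variance by a second moment gives

$$
E\Sigma^*(\hat\tau)\le\frac L{\Lambda^2}\sum_i(4\lambda_i-2)\le4-\frac{2\hat U}{L+\hat U}.
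$$

If (1.1) holds, then $\Sigma^*(\hat\tau)\to_p4$, and Fatou's lemma forces $\hat U/L\to0$. So in this example A9′ is necessary as well as sufficient.

In particular, a division into $L$ nearly equal segments satisfies A9–A11 and violates (1.1). When $L$ divides $n$ we have $\Lambda=L$, so the failure is not caused by rounding.

### 5.2. Example II: too many true segments

Keep the same process, let $L^3/n\to0$, and take

$$
\tau=(0,\,n-L,\,n-L+1,\dots,n),\qquad\hat\tau=(0,n).
$$

Bounded constants may be added to the last $L$ observations to make these actual changes in mean. The sum in A11 equals $L(L+1)/2$, so A1–A11 hold. Theorem 4.3(i) gives $\Sigma^*(\hat\tau)\to_p4$.

For $\tau$ and large $n$, the first block has length $L$ and $\Lambda=2L$. The singleton segments contribute no conditional variance. Hence $E\Sigma^*(\tau)\le L(4L-2)/(2L)^2\le1$, and (1.1) fails.

### 5.3. Example III: mixing exponent $\beta\le1$

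Let $L^3/n\to0$, let the $e_k$ be independent Bernoulli$(L^{-2})$ variables, and put

$$
X_k=\max(e_k,\dots,e_{k+L-1}).
$$

This is the indicator of a rare feature of length $L$. Take $\tau=(0,n)$ and $\hat\tau=(0,\lfloor n/2\rfloor,n)$.

For $k\ge L$ we have $m(k)=0$. For $k<L$, the past and the future share fewer than $L$ of the variables $e_j$. Setting these to zero makes past and future independent, and alters the sequence with probability at most $1/L$. Thus $m(k)\le3/L\le3/k$, and A2 holds for every $\beta\in(0,1]$.

With $q=1-L^{-2}$, the covariance at lag $0\le k<L$ is

$$
q^{L+k}-q^{2L}=(L-k)L^{-2}\{1+O(1/L)\},
$$

uniformly in $k$, and it vanishes at larger lags. So $\Sigma_n\to1$, and A1–A11 hold. If $|B|/L\to a\in(0,1]$, then

$$
\frac{V_B}{|B|}\to2\int_0^a\Bigl(1-\frac xa\Bigr)(1-x)\,dx=a-\frac{a^2}3.
$$

For $\lambda\le L$, the variables $S(s,\lambda)/\sqrt L$ and their squares are bounded by $L$, and are independent for starts at least $2L$ apart. Their averages over the starts in a segment therefore have variance $O(L^3/n)\to0$. Taking $a=1$ and $a=1/2$ gives

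$$
\Sigma^*(\tau)\to_p\tfrac23,\qquad\Sigma^*(\hat\tau)\to_p\tfrac5{12}.
$$

So one superfluous changepoint destroys (1.1). The rate $1/k$ is also the known borderline for the central limit theorem for bounded mixing sequences; see Bradley (1985) and the work of Davydov discussed there.

## Appendix: Proofs

We use three standard facts.

**(F1)** If $\xi$ and $\eta$ are bounded complex variables, measurable for $\mathcal F_1^l$ and $\mathcal F_{l+k}^n$ respectively, then $|E\xi\eta-E\xi E\eta|\le16\|\xi\|_\infty\|\eta\|_\infty m(k)$ [Ibragimov (1962), applied to real and imaginary parts]. Under A2′ and A5, summing covariances gives

$$
\|V_B\|\le E|S_B|^2\le K|B|. \tag{A.1}
$$

**(F2)** Convergence in $\rho_M$ is equivalent to weak convergence together with convergence of $\int|x|^2$ [Bickel and Freedman (1981), Lemma 8.3].

**(F3)** For complex numbers of modulus at most one, $|\prod a_i-\prod b_i|\le\sum|a_i-b_i|$.

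### A.1. Proof of Lemma 3.1

At most $\min(|B|,pr)$ pairs $(k,k+r)$ in $B$ are separated by a cut. The sum of $\alpha(l-k)$ over all separated pairs $k<l$ is therefore at most $|B|\omega(p/|B|)$. With (F1), this proves (3.1).

Let $A$ and $A'$ be adjacent intervals, with $A$ on the left. Telescoping gives

$$
e^{\mathrm i\theta\cdot S_A}-1=\sum_{k\in A}(e^{\mathrm i\theta\cdot Y_k}-1)\prod_{j\in A,\,j<k}e^{\mathrm i\theta\cdot Y_j},
$$

$$
e^{\mathrm i\theta\cdot S_{A'}}-1=\sum_{l\in A'}(e^{\mathrm i\theta\cdot Y_l}-1)\prod_{j\in A',\,j>l}e^{\mathrm i\theta\cdot Y_j}.
$$

Every term has modulus at most $2C|\theta|$. Term $k$ of the first sum is $\mathcal F_1^k$-measurable, and term $l$ of the second is $\mathcal F_l^n$-measurable. By (F1),

$$
|\varphi_{A\cup A'}(\theta)-\varphi_A(\theta)\varphi_{A'}(\theta)|\le K|\theta|^2\sum_{k\in A,\,l\in A'}\alpha(l-k).
$$

Splitting off the pieces of $B$ one at a time counts each separated pair once. Hence

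$$
\Bigl|\varphi_B(\theta)-\prod_P\varphi_P(\theta)\Bigr|\le K|\theta|^2|B|\,\omega(p/|B|). \tag{A.2}
$$

For $0<|\theta|\le1$, take pieces of length $r=\lceil|\theta|^{-1/3}\rceil$, the last possibly shorter, so that $p\le|B|/r$. Both $\varphi_P(\theta)$ and $e^{-\theta^TV_P\theta/2}$ equal $1-\theta^TV_P\theta/2+O(|\theta|^3|P|^3)$. By (A.2), (F3) and (3.1), the left side of (3.2) is at most

$$
K|B||\theta|^2\{\omega(1/r)+|\theta|r^2\}.
$$

So we may take $\epsilon(x)=K\{\omega(x^{1/3})+x^{1/3}\}$. $\square$

### A.2. Proof of Lemma 4.2

We first prove a version of the maximal inequality of Rio (1995a). The argument is of the type introduced by Garsia (1965) and used for mixing sequences by Rio.

Let $Q$ be an interval of at most $h$ integers. For $s\in Q$, let $\xi_s$ be real, centered and $\mathcal F_{s+1}^{s+j}$-measurable, with $E\xi_s^2\le\sigma^2$ and $|\xi_s|\le b$. We claim that, with $J$ ranging over subintervals,

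$$
E\max_{J\subset Q}\Bigl|\sum_{s\in J}\xi_s\Bigr|^2\le Kh(j\sigma^2+b^2). \tag{A.3}
$$

Run the recursion $R_s=(R_{s-1}+\xi_s)^+$ through $Q$, starting from zero. Its final value $R$ is the largest sum over a terminal subinterval of $Q$, the empty one included. The increment $D_s=R_s-R_{s-1}$ is $\mathcal F_1^{s+j}$-measurable, and $|D_s|\le|\xi_s|$. Summing the inequalities $R_s^2-R_{s-1}^2\le\xi_s^2+2R_{s-1}\xi_s$ gives

$$
ER^2\le\sum_sE\xi_s^2+2\sum_{r<s}E(D_r\xi_s).
$$

If $s-r<j$, then $|E(D_r\xi_s)|\le\sigma^2$. Otherwise (F1) gives $|E(D_r\xi_s)|\le16b^2\alpha(s-r-j+1)$. Thus $ER^2\le Kh(j\sigma^2+b^2)$. The same holds for $-\xi$, and every interval sum is a difference of two terminal sums. This proves (A.3).

Now put $\xi_{s,j}=\tilde f(s,j)-\tilde f(s,j-1)$, so that $\tilde f(s,\lambda)=\sum_{j=1}^\lambda\xi_{s,j}$. Since $\nabla f$ is Lipschitz,

$$
\xi_{s,j}=\frac{\nabla f(0)\cdot Y_{s+j}}{\sqrt L}+\eta_{s,j}-E\eta_{s,j},\qquad|\eta_{s,j}|\le K_f\frac{1+|S(s,j-1)|}L,
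$$

where $\eta_{s,j}$ is $\mathcal F_{s+1}^{s+j}$-measurable. Thus $|\eta_{s,j}|\le K_fj/L$, and $E\eta_{s,j}^2\le K_fj/L^2$ by (A.1). Apply (A.3) to the linear term with window length one, after shifting its index, and to the remainder with window length $j$. For $|Q|\le h$ this gives

$$
EG_j(Q)\le K_f\sqrt h\Bigl(\frac1{\sqrt L}+\frac jL\Bigr),\qquad\text{where }G_j(Q)=\max_{J\subset Q}\Bigl|\sum_{s\in J}\xi_{s,j}\Bigr|. \tag{A.4}
$$

For each $j\le L$, let $\mathcal Q_j$ be the partition of $\{0,\dots,n-j\}$ into consecutive cells of length $h_j=\lceil jn/(4L)\rceil$, the last possibly shorter. There are at most $2n/h_j$ cells. In an admissible family, the intervals $I_i$ with $\lambda_i\ge j$ are disjoint and have length at least $h_j$. At most two of them can meet a given cell. Therefore

$$
\sum_i\Bigl|\frac1{|I_i|}\sum_{s\in I_i}\tilde f(s,\lambda_i)\Bigr|
\le\sum_{j=1}^L\frac1{h_j}\sum_{i:\lambda_i\ge j}\Bigl|\sum_{s\in I_i}\xi_{s,j}\Bigr|
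\le\sum_{j=1}^L\frac2{h_j}\sum_{Q\in\mathcal Q_j}G_j(Q).
$$

The right side does not depend on the family. By (A.4), its expectation is at most

$$
K_f\sum_{j=1}^L\frac n{h_j^{3/2}}\Bigl(\frac1{\sqrt L}+\frac jL\Bigr)
\le K_f\frac L{\sqrt n}\sum_{j=1}^L\Bigl(\frac1{j^{3/2}}+\frac1{\sqrt{jL}}\Bigr)
\le K_f\frac L{\sqrt n}.\qquad\square
$$

### A.3. Proof of Theorem 4.3

By A11′, there are constants $\delta_n\to0$ with $P(\Delta>\delta_nn/L)\to0$. Replacing $\hat\tau$ by $\tau$ on that event, we may assume that $\Delta\le\delta_nn/L$ always. We take $n$ large.

Call an estimated segment *long* if $\hat n_i>n/L$, and write $\sum'$ for sums over long segments. These segments number at most $L$ and satisfy $\lambda_i\le2\hat n_iL/n$, so $\sum'\lambda_i\le2L$. All other segments have $\lambda_i=1$.

Let $H$ be $L^{-1/2}$ times the sum of $g(X_k)$ over the blocks drawn from long segments. Then

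$$
\sqrt L\,(T^*-E^*T^*)=\frac L\Lambda(H-E^*H)+H_0,\qquad
E^*|H_0|^2\le\frac{C^2L\hat U}{\Lambda^2}\le C^2\min\Bigl(1,\frac{\hat U}L\Bigr), \tag{A.5}
$$

where $H_0$ is the centered contribution of the other segments.

*Step 1: trimming.* The *core* of a long segment is $(\hat\tau_{i-1}+\Delta,\ \hat\tau_i-\Delta]$. By the definition of $\Delta$, it lies within one true segment. Let $I_i$ be the set of starts whose block lies in the core. Then

$$
|I_i|=\hat n_i-\lambda_i+1-2\Delta\ge\hat n_i\Bigl(1-\frac{2L}n-2\delta_n\Bigr)\ge\frac{\hat n_i}2\ge\frac{\lambda_in}{4L},
$$

so the family $(I_i,\lambda_i)$ is admissible.

Set $N_i'=N_i$ if $N_i\in I_i$, and otherwise draw $N_i'$ afresh, uniformly from $I_i$. The $N_i'$ are conditionally independent and uniform on the $I_i$. Put

$$
Z_i=S(N_i',\lambda_i)/\sqrt L,\qquad W=\sum\nolimits'Z_i.
$$

A fresh draw has probability at most $2\Delta/|I_i|\le8\delta_n/\lambda_i$, and it changes the block sum of $g$ by at most $2C\lambda_i$. Since $Eg(X_k)$ is constant on each core, passing from $g(X_k)$ to $Y_k$ there does not affect conditionally centered sums. Conditional variances add, so

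$$
E^*\bigl|(H-E^*H)-(W-E^*W)\bigr|^2\le\frac1L\sum\nolimits'(2C\lambda_i)^2\frac{8\delta_n}{\lambda_i}\le64C^2\delta_n. \tag{A.6}
$$

*Step 2: Gaussian approximation.* Let $B_i$ be the first block of length $\lambda_i$ in core $i$. By $V_{B_i}$ and $\varphi_{B_i}$ we mean the nonrandom maps $B\mapsto V_B$ and $B\mapsto\varphi_B$, evaluated at $B_i$. By A1, these maps are constant over the blocks of length $\lambda_i$ in that core. Put $V=L^{-1}\sum'V_{B_i}$, so that $\|V\|\le K$ by (A.1).

Fix $u\in\mathbb R^d$. Apply Lemma 4.2 to the coordinates of $x$, to $|x|^2$, and to $\cos(u\cdot x)$ and $\sin(u\cdot x)$. By A8, each of

$$
\sum\nolimits'|E^*Z_i|,\qquad
\sum\nolimits'\Bigl|E^*|Z_i|^2-\frac{\operatorname{tr}V_{B_i}}L\Bigr|,\qquad
\sum\nolimits'\Bigl|E^*e^{\mathrm iu\cdot Z_i}-\varphi_{B_i}\Bigl(\frac u{\sqrt L}\Bigr)\Bigr|
$$

tends to zero in probability. By (3.2) and A7, replacing $\varphi_{B_i}(u/\sqrt L)$ with $\exp\{-u^TV_{B_i}u/(2L)\}$ changes the last sum by at most $2|u|^2\epsilon(|u|/\sqrt L)\to0$. Conditional independence and (F3) now give

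$$
E^*W\to_p0,\qquad E^*|W|^2-\operatorname{tr}V\to_p0,\qquad E^*e^{\mathrm iu\cdot W}-e^{-u^TVu/2}\to_p0. \tag{A.7}
$$

Every subsequence has a further subsequence along which (A.7) holds almost surely for all rational $u$. Fix such an outcome, and take any further subsequence on which the bounded matrices $V$ converge, say to $V_\infty$. The conditional laws $\mathcal L^*(W)$ are tight, and their only possible weak limit is $\Phi(V_\infty)$. By (F2), both $\mathcal L^*(W)$ and $\Phi(V)$ tend to $\Phi(V_\infty)$ in $\rho_M$. It follows that $\rho_M[\mathcal L^*(W),\Phi(V)]\to_p0$. With (A.6) and $E^*W\to_p0$, we obtain

$$
\rho_M\bigl[\mathcal L^*(H-E^*H),\Phi(V)\bigr]\to_p0. \tag{A.8}
$$

*Step 3: the variance.* Assume A9′. Then $L/\Lambda\to_p1$ and $E^*|H_0|^2\to_p0$. By (A.5) and (A.8), part (i) reduces to showing that $V-\Sigma_n\to_p0$.

Fill core $i$ from the left with as many consecutive blocks of length $\lambda_i$ as fit, say $q_i$. Then $q_i\le\hat n_i/\lambda_i\le n/L$. The number of positions in $\{1,\dots,n\}$ left uncovered is

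$$
M=n-\sum\nolimits'q_i\lambda_i\le\frac{\hat Un}L+2L\Delta+2L=o_p(n).
$$

These blocks and the gaps between them divide $\{1,\dots,n\}$ by at most $\sum'(q_i+1)\le2\hat Un/L$ cuts. Using (3.1), and (A.1) for the gaps, we get

$$
\Bigl\|n\Sigma_n-\sum\nolimits'q_iV_{B_i}\Bigr\|\le Kn\,\omega(2\hat U/L)+KM=o_p(n).
$$

By (A.1) and $\Lambda\le L+\hat U$, we also have

$$
\Bigl\|nV-\sum\nolimits'q_iV_{B_i}\Bigr\|\le K\sum\nolimits'\Bigl(\frac nL-q_i\Bigr)\lambda_i\le K\Bigl(\frac{\hat Un}L+M\Bigr)=o_p(n).
$$

This proves (i). Under A3′, part (i) also applies to $\tau$ itself, for which $\Delta=0$. The triangle inequality then gives (ii).

*Part* (iii). Steps 1 and 2 did not use A3′ or A9′. The term $H_0$ is conditionally independent of $H$. It is a sum of conditionally independent centered vectors, each bounded by $2C/\sqrt L$, and $E^*|H_0|^2\le C^2$. Apply Lindeberg's central limit theorem and (F2) along subsequences on which its covariance converges. This shows that $\mathcal L^*(H_0)$ is within $o_p(1)$ in $\rho_M$ of the centered Gaussian law with the same covariance.

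By (A.5) and (A.8), $F^*_{n,\hat\tau}$ is therefore within $o_p(1)$ of a centered Gaussian law with bounded covariance. By the Cauchy–Schwarz inequality, that covariance is $\Sigma^*(\hat\tau)+o_p(1)$. The same holds for $\tau$. Finally, on bounded sets of covariance matrices, $\rho_M[\Phi(V_1),\Phi(V_2)]\to0$ if and only if $V_1-V_2\to0$. This proves (iii). $\square$

### A.4. Proof of Corollary 4.4

Take $B=\{1,\dots,n\}$ and $\theta=u/\sqrt{n\Sigma_n}$ in (3.2). By A6, $\sqrt{n/\Sigma_n}\,(T_n-\mu)\Rightarrow\mathcal N(0,1)$. Theorem 4.3(i) and A6 give $\Sigma^*(\hat\tau)/\Sigma_n\to_p1$, and Slutsky's lemma completes the proof. $\square$
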